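\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Input Bounds for Robust Connectivity]{Robust Connectivity of Multi-Agent Systems: Input Bounds of Optimal Worst-Case Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ single integrators on a fixed connected graph, under the decentralized feedback of Boskos and Dimarogonas and their condition on the initial distances. We show that all links are preserved under additive inputs of order $\phi/(N\sqrt{\ln N})$, where $\phi$ is the attraction force of a link whose potential is $1-1/N$ times its value at the communication range. On a path, the earlier bound is $O(\phi/N^{5})$. The result holds for every continuous, positive, nondecreasing gain function and in every dimension. It also gives invariance of any open convex domain, for agents that start a prescribed distance inside it. A planar construction shows that no better order holds uniformly over graphs and gain functions. For the linear feedback we remove the logarithm, and the resulting order $1/N$ is optimal on paths.
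\end{abstract}

\maketitle

\section{Introduction}

Rendezvous, formation keeping and other cooperative tasks require mobile agents to exchange information while they move. When communication has limited range, the controller must therefore keep neighboring agents close to each other \cite{ZEP}. A standard method assigns a potential to each link and lets the agents descend the total energy \cite{JE}. Bounded controllers were developed in \cite{DJ} and, for global connectivity in the presence of a second control objective, in \cite{GSU}. Input-to-state stability of protocols based on barrier functions was established in \cite{RLSM}.

Boskos and Dimarogonas \cite{BD15} added to the potential-based feedback a free input for each agent, to be used for motion planning. They gave an explicit bound on these inputs under which all links are preserved and the agents stay in a ball. Their journal paper \cite{BD17} treats bounded convex domains with smooth boundary. These two papers are the closest to the present one, and our quantitative comparisons refer to the conditions stated in \cite{BD15}. The input bound there decays like $N^{-5}$ on a path of $N$ agents, and it is reduced further when the gain grows with the distance.

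Here we find the worst-case order of the admissible inputs for the same controller, under the same condition on the initial distances. Our main result, Theorem \ref{thm:main}, admits every input bound admitted in \cite{BD15} and applies to all open convex domains. On every connected graph it allows inputs of order $\phi/(N\sqrt{\ln N})$, where $\phi$ is the link force at a specified length just below the range. Theorem \ref{thm:lower} shows that this order cannot be improved uniformly over graphs and gain functions in dimension two or higher. For the linear feedback with unit gain and range $R$, inputs of size $R/(100N)$ are admissible on every connected graph. On a path this replaces the order $RN^{-11/2}$ by the optimal order $R/N$.

The energy function is that of \cite{JE,BD15}. We combine it with a cut argument and with a function anchored at the first time a link reaches the range. Anchoring at the final time is familiar in optimization, from suffix averaging \cite{SZ} and from Lyapunov functions for gradient norms \cite{SRR}. The linear case rests on a comparison between the heat kernel and the effective resistance. Our counterexample excites geometrically separated time scales. This device underlies the failure of maximal regularity in the supremum norm \cite{Ba} and the lower bounds on gradient flow path lengths in \cite{GBR}. The additional task here is to concentrate its effect on one link of an unweighted network.

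Section 2 fixes the notation and the problem. Section 3 proves the connectivity bounds in free space, and Section 4 adds the domain constraint. Section 5 shows that the orders are optimal, and Section 6 concludes. Three auxiliary facts are proved in the Appendix.

\section{Preliminaries and Notation}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|\cdot|_1$ for the $\ell^1$ norm. Also, $s_+:=\max\{s,0\}$, $e_i$ is the $i$-th coordinate vector, and $\one$ is the vector of ones.

The graph $\mathcal G=(\mathcal N,\E)$ is fixed, simple, undirected and connected, with $N\ge2$ vertices and $M$ edges. The neighbors of $i$ form the set $\mathcal N_i$. We denote by $D$ an incidence matrix of $\mathcal G$ and by $L=DD^T$ its Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le N$. The effective resistance between $i$ and $j$ is
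$$
\varrho_{ij}:=(e_i-e_j)^TL^{\dagger}(e_i-e_j),
$$
and $\varrho_{ij}\le1$ when $\{i,j\}\in\E$. For $x=(x_1,\dots,x_N)\in\R^{Nn}$ we put $|\Delta x|_\infty:=\max_{\{i,j\}\in\E}|x_i-x_j|$.

\subsection{Problem Statement}
The agents obey $\dot x_i=u_i$ in $\R^n$, with
\begin{equation}\label{law}
u_i=-\sum_{j\in\mathcal N_i}r(|x_i-x_j|)(x_i-x_j)+v_i .
\end{equation}
The free inputs are measurable and satisfy, for some $\delta>0$,
\begin{equation}\label{input}
|v_i(t)|\le\delta,\qquad t\ge0,\ i\in\mathcal N .
\end{equation}
Given a range $R>0$, we say that \emph{connectivity is maintained} if $|\Delta x(t)|_\infty\le R$ for all $t\ge0$. The following two hypotheses, taken from \cite{BD15}, are in force throughout.

\smallskip
\noindent\textbf{(ICH)} $|\Delta x(0)|_\infty\le\tilde R$ for some $\tilde R\in(0,R)$.

\noindent\textbf{(P)} The gain $r:[0,\infty)\to\R$ is continuous and nondecreasing, and $r(0)>0$.

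\subsection{Potential Functions}
Define the link force, the link potential and the energy by
$$
\phi(s):=r(s)s,\qquad P(s):=\int_0^s\phi,\qquad V(x):=\sum_{\{i,j\}\in\E}P(|x_i-x_j|).
$$
The function $V$ is convex and $C^1$, and the closed loop is $\dot x=-\nabla V(x)+v$. Such a system has a unique absolutely continuous solution on $[0,\infty)$ \cite{Br}.

The conditions of \cite[Propositions 3.1 and 4.1]{BD15} are
\begin{equation}\label{energy}
MP(\tilde R)\le P(R)
\end{equation}
and
\begin{equation}\label{old}
\delta\le\frac{r(0)^2}{K}\frac{s}{r(s)}\quad\text{for all }s\ge\tilde R,\qquad K:=\frac{2\sqrt{N(N-1)}\,|D^T|}{\lambda_2^2}.
\end{equation}
We keep \eqref{energy} and replace \eqref{old}. To this end, define $R_1,R_2\in(0,R]$ by
$$
P(R_1)=\frac1MP(R),\qquad P(R_2)=\Big(1-\frac1N\Big)P(R),
$$
so that \eqref{energy} reads $\tilde R\le R_1$. We also use the increasing function
$$
\Gamma(s):=\max\Big\{\frac{2\phi(s)}{N},\ \frac{\lambda_2r(0)s}{\sqrt{2N}}\Big\}.
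$$

\begin{rem}
For fixed $r$ and $R$ we have $\phi(R_2)\to\phi(R)$ as $N\to\infty$. If $P$ is log-concave, then $\phi/P$ is nonincreasing, and so $\phi(R_2)\ge(1-1/N)\phi(R)$ for every $N$.
\end{rem}

\section{Connectivity Analysis}

We begin with general gains and no domain constraint.

\begin{prop}\label{prop:general}
Assume (ICH), (P), \eqref{input} and \eqref{energy}. The law \eqref{law} maintains connectivity if
\begin{equation}\label{free}
\delta\le\max\Big\{\Gamma(R_1),\ \frac{2\,\Gamma(R_2)}{5\sqrt{\ln N}}\Big\}.
\end{equation}
\end{prop}

\begin{proof}
Put $\nu:=\sqrt N\delta$, so that $|v(t)|\le\nu$. We use two facts, which are proved in the Appendix.

\smallskip
\noindent\textbf{Fact I.} For all $x$ we have $|\nabla V(x)|\ge\sqrt N\,\Gamma(|\Delta x|_\infty)$. In particular, $\phi(|\Delta x|_\infty)\le\frac12\sqrt N|\nabla V(x)|$.

\smallskip
\noindent\textbf{Fact II.} Fix $T>0$, and for $\tau\in(0,T]$ let
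$$
\Psi(\tau):=\frac{V(x(T-\tau))-V(x(T))}{\tau}-\frac{|x(T-\tau)-x(T)|^2}{2\tau^2}.
$$
Then $\Psi(\tau)+\frac{\nu^2}{4}\ln\tau$ is nondecreasing, and
\begin{equation}\label{psilower}
\Psi(\tau)\ge\frac1{2\tau}\int_{T-\tau}^T|\nabla V(x(t))|^2dt-\frac{\nu^2}2 .
\end{equation}

\noindent\textbf{Step 1: The case $\delta\le\Gamma(R_1)$.}
If $V(x)>P(R)=MP(R_1)$, then $|\Delta x|_\infty>R_1$, and Fact I gives $|\nabla V(x)|\ge\nu$. At such states
\begin{equation}\label{Vdot}
\dot V\le-|\nabla V|^2+\nu|\nabla V|\le0 .
\end{equation}
By \eqref{energy} we have $V(x(0))\le P(R)$. Hence $V(x(t))\le P(R)$ for all $t$, and no link is ever longer than $R$.

\smallskip
\noindent\textbf{Step 2: An upper bound for $\Psi$.}
In the remaining case,
$$
\Gamma(R_1)<\delta\le\frac{2\,\Gamma(R_2)}{5\sqrt{\ln N}}<\Gamma(R_2),
$$
so $\tilde R\le R_1<R_2$. Suppose that $|\Delta x|_\infty$ reaches $R$, and let $T$ be the first time at which it does.

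Since $V(x(0))\le P(R)\le V(x(T))$, we have $\Psi(T)\le0$. Since $V\le MP(R)$ along the trajectory up to time $T$, we also have $\Psi(\tau)\le\nu^2/4$ whenever $T\ge\tau\ge\tau_1:=4MP(R)/\nu^2$. For smaller $\tau$ we apply the monotonicity in Fact II between $\tau$ and $\min\{\tau_1,T\}$. This yields
\begin{equation}\label{psiupper}
\Psi(\tau)\le\frac{\nu^2}4\Big(1+\Big(\ln\frac{\tau_1}{\tau}\Big)_+\Big),\qquad 0<\tau\le T.
\end{equation}

\noindent\textbf{Step 3: The final approach to the range.}
Let $\tau_0\in(0,T)$ be the smallest number with $|\Delta x(T-\tau_0)|_\infty=R_2$, and define $z>0$ by
$$
z^2:=\frac1{\nu^2\tau_0}\int_{T-\tau_0}^T|\nabla V(x(t))|^2dt .
$$
On this interval $|\Delta x|_\infty\ge R_2$. By Fact I,
\begin{equation}\label{zlower}
z^2\ge\frac{\Gamma(R_2)^2}{\delta^2}\ge\frac{25}4\ln N>1 .
\end{equation}
Take a link $\{i,j\}$ of length $R$ at time $T$. Its potential increases by at least $P(R)/N$ on $[T-\tau_0,T]$. Fact I also gives
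$$
\Big|\frac{d}{dt}P(|x_i-x_j|)\Big|\le\phi(|\Delta x|_\infty)\sqrt2\,|\dot x|\le\sqrt{N/2}\,|\nabla V|\,(|\nabla V|+\nu).
$$
Integrating, and using the Cauchy--Schwarz inequality, we get
$$
P(R)/N\le\sqrt{N/2}\,\nu^2\tau_0(z^2+z)\le\sqrt{2N}\,\nu^2\tau_0z^2 .
$$
As $M\le N^2/2$, it follows that $\tau_1/\tau_0\le2\sqrt2\,N^{7/2}z^2$. Now \eqref{psilower} and \eqref{psiupper} at $\tau=\tau_0$ give
$$
2(z^2-1)\le1+\ln(2\sqrt2)+\tfrac72\ln N+\ln z^2 .
$$
Since $\ln z^2\le z^2/2+\ln2-1$ and $2+\ln(4\sqrt2)<\frac{11}2\ln2$, we obtain
$$
\tfrac32z^2\le2+\ln(4\sqrt2)+\tfrac72\ln N<9\ln N .
$$
Thus $z^2<6\ln N$, contrary to \eqref{zlower}.
\end{proof}

For a constant gain, the logarithm can be removed.

\begin{prop}\label{prop:linear}
Let $r\equiv1$, and assume (ICH) and \eqref{input}. Under the law \eqref{law}, for all $\{i,j\}\in\E$ and $t\ge0$,
\begin{equation}\label{linbound}
|x_i(t)-x_j(t)|\le\frac{1+\sqrt M}2\,\tilde R+7N\varrho_{ij}\,\delta .
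\end{equation}
\end{prop}

\begin{proof}
The main ingredient is the following estimate, which is proved in the Appendix.

\smallskip
\noindent\textbf{Fact III.} For all $i\ne j$ we have $\displaystyle\int_0^\infty|e^{-tL}(e_i-e_j)|_1\,dt\le7N\varrho_{ij}$.
\smallskip

By variation of constants and Fact III, the inputs contribute at most $7N\varrho_{ij}\delta$ to $|x_i(t)-x_j(t)|$.

Without inputs, the link vectors evolve by the matrix $e^{-tD^TD}$, because $D^Te^{-tL}=e^{-tD^TD}D^T$. This matrix is symmetric, with spectrum in $[0,1]$. Hence, if a row has diagonal entry $a$, the squares of its entries sum to at most $a$. The $\ell^1$ norm of that row is therefore at most
$$
a+\sqrt{(M-1)(a-a^2)}=\tfrac12+(a-\tfrac12)+\sqrt{M-1}\sqrt{\tfrac14-(a-\tfrac12)^2}\le\tfrac12(1+\sqrt M).
$$
This gives the first term of \eqref{linbound}.
\end{proof}

We next record a linear and a nonlinear design, both with gain at most one.

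\begin{corollary}\label{cor:designs}
Under (ICH) and \eqref{input}, the law \eqref{law} maintains connectivity in each of the following cases.

\noindent\textbf{Case (L).} $r\equiv1$, $\tilde R\le R/\sqrt M$ and $\delta\le R/(50N)$.

\noindent\textbf{Case (NL).} $\tilde R<R$ is arbitrary, $\delta\le2\tilde R/N$, and
$$
r(s)=\min\{1,\ 1/p+(s/\tilde R)^p\}\quad\text{with}\quad p\ge\frac{3M\tilde R^2}{R^2-\tilde R^2},\ p>0 .
$$
\end{corollary}

\begin{proof}
\textbf{Case (L).} For $M\ge2$, the right side of \eqref{linbound} is at most $(\frac12+\frac1{2\sqrt2}+\frac7{50})R<R$. For $M=1$ we have $\Gamma(R_1)\ge R$, and Proposition \ref{prop:general} applies.

\noindent\textbf{Case (NL).} We have $P(\tilde R)\le3\tilde R^2/(2p)$ and $P(R)\ge(R^2-\tilde R^2)/2$, so \eqref{energy} holds. Moreover, $\Gamma(R_1)\ge\Gamma(\tilde R)\ge2\tilde R/N$.
\end{proof}

\begin{rem}\label{rem:compare}
Conditions \eqref{energy} and \eqref{old} imply $\delta\le\Gamma(R_1)$. Indeed, $|D^T|=\sqrt{\lambda_N}$ and $\lambda_2\le\sqrt{N\lambda_N}\le\sqrt{2(N-1)\lambda_N}$, so $1/K\le\lambda_2/\sqrt{2N}$. Taking $s=\tilde R$ in \eqref{old} then gives
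$$
\delta\le r(0)\tilde R/K\le\Gamma(\tilde R)\le\Gamma(R_1).
$$
On a path, $K$ is of order $N^5$. There \eqref{energy} and \eqref{old} allow only $\delta=O(\phi(R_2)N^{-5})$ in general, and $\delta=O(RN^{-11/2})$ in Case (L).
\end{rem}

\section{Invariance Analysis}

Let $\Omega\subset\R^n$ be open and convex. It may be unbounded, and its boundary need not be smooth. For $\varepsilon>0$, let $\Omega_\varepsilon$ consist of the centers of the open balls of radius $\varepsilon$ contained in $\Omega$. This set is closed and convex, and we assume that it is nonempty. The function $d(y):=\operatorname{dist}(y,\Omega_\varepsilon)$ is convex. Outside $\Omega_\varepsilon$ it is $C^1$, with $|\nabla d|=1$.

Fix $c>1$ and a continuous, strictly increasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. Extend $h$ by the value $1$ on $(1,\infty)$. Set $g:=0$ on $\Omega_\varepsilon$ and
$$
g(y):=-c\delta\,h\big(d(y)/\varepsilon\big)\nabla d(y),\qquad y\notin\Omega_\varepsilon .
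$$
For a ball this is the repulsive field of \cite{BD15}, and for $\Omega=\R^n$ it vanishes. The control law becomes
\begin{equation}\label{law2}
u_i=g(x_i)-\sum_{j\in\mathcal N_i}r(|x_i-x_j|)(x_i-x_j)+v_i .
\end{equation}
The field $-g$ is the gradient of the convex $C^1$ function $y\mapsto c\delta\int_0^{d(y)}h(s/\varepsilon)ds$. Consequently solutions are again unique and global, and
\begin{equation}\label{monotone}
\langle g(y)-g(y'),y-y'\rangle\le0\qquad\text{for all }y,y' .
\end{equation}
The following theorem is our main result.

\begin{thm}\label{thm:main}
Assume (ICH), (P) and \eqref{input}, and let $x_i(0)\in\Omega_\varepsilon$ for all $i$. Under the law \eqref{law2}, all agents remain in $\Omega$ for all $t\ge0$. Connectivity is maintained as well, provided that one of the following holds.
\begin{enumerate}
\item[(i)] $MP(\tilde R)\le P(R)$ and
\begin{equation}\label{new}
\delta\le\max\Big\{\Gamma(R_1),\ \frac{\Gamma(R_2)}{5\sqrt{\ln N}}\Big\}.
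\end{equation}
In particular, $\delta\le2\phi(R_2)/(5N\sqrt{\ln N})$ is sufficient for \eqref{new} on every graph.
\item[(ii)] $r\equiv1$ and $\frac12(1+\sqrt M)\tilde R+14N\delta\max_{\{i,j\}\in\E}\varrho_{ij}\le R$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1: Invariance.}
Let $\varepsilon_0:=\varepsilon h^{-1}(1/c)\in(0,\varepsilon)$ and $\chi(y):=\frac12(d(y)-\varepsilon_0)_+^2$. The function $\chi$ is convex and $C^1$. Along the solution,
\begin{align*}
\frac d{dt}\sum_i\chi(x_i)={}&\sum_i\langle\nabla\chi(x_i),g(x_i)+v_i\rangle\\
&-\sum_{\{i,j\}\in\E}r(|x_i-x_j|)\langle\nabla\chi(x_i)-\nabla\chi(x_j),x_i-x_j\rangle .
\end{align*}
Wherever $\nabla\chi\ne0$, the vector $g$ points opposite to $\nabla\chi$ and has norm at least $\delta$. So the first sum is nonpositive. The terms of the second sum are nonnegative by convexity. Since $\sum_i\chi(x_i(0))=0$, we conclude that $d(x_i(t))\le\varepsilon_0$ for all $i$ and $t$. Hence $x_i(t)\in\Omega$, and
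\begin{equation}\label{gbound}
|g(x_i(t))|\le c\delta h(\varepsilon_0/\varepsilon)=\delta .
\end{equation}

\noindent\textbf{Step 2: Connectivity.}
The field $g$ adds to $\dot V$ the quantity
$$
\sum_{\{i,j\}\in\E}r(|x_i-x_j|)\langle x_i-x_j,g(x_i)-g(x_j)\rangle ,
$$
which is nonpositive by \eqref{monotone}. If (i) holds with $\delta\le\Gamma(R_1)$, then \eqref{Vdot} remains valid, and Step 1 of the proof of Proposition \ref{prop:general} applies.

In the other cases, we regard the trajectory as a solution of \eqref{law} with the inputs $g(x_i(t))+v_i(t)$. By \eqref{gbound} these are bounded by $2\delta$. The claim then follows from Proposition \ref{prop:general} or Proposition \ref{prop:linear}, with $2\delta$ in place of $\delta$.
\end{proof}

By Remark \ref{rem:compare}, Theorem \ref{thm:main} contains \cite[Propositions 3.1 and 4.1]{BD15}. Corollary \ref{cor:designs} carries over to \eqref{law2}, with Case (NL) unchanged and with $\delta\le R/(100N)$ in Case (L).

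\section{Optimality Analysis}

In this section $\Omega=\R^n$. Each example loses a link in finite time, so it applies equally to a sufficiently large ball. We first give an obstruction caused by constant inputs.

\begin{prop}\label{prop:static}
Let $\emptyset\ne S\subsetneq\mathcal N$, and let $M_S$ be the number of edges leaving $S$. If \eqref{law} maintains connectivity from some initial state for all inputs satisfying \eqref{input}, then
$$
\delta\le\frac{NM_S\,\phi(R)}{2|S|(N-|S|)} .
$$
For a path with $N$ even, this gives $\delta\le2\phi(R)/N$.
\end{prop}

\begin{proof}
Fix a unit vector $\mathbf e$, and take $v_i=\delta\mathbf e$ on $S$ and $v_i=-\delta\mathbf e$ elsewhere. Consider the $\mathbf e$-component of the difference between the centroids of the two groups. If connectivity is maintained, this quantity is bounded. On the other hand, its derivative is at least $2\delta-M_S\phi(R)\big(|S|^{-1}+(N-|S|)^{-1}\big)$, which must therefore be nonpositive.
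\end{proof}

Thus Case (L) has the optimal order, and Case (NL) approaches the optimal constant for gains bounded by one as $\tilde R\to R$. For general gains, time-varying inputs can do more damage.

\begin{thm}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. For every $n\ge2$ and for arbitrarily large $N$, there exist a connected graph on $N$ vertices, a gain $r$, radii $\tilde R<R$ and an initial state satisfying (P), (ICH) and \eqref{energy}, together with inputs bounded by some
$$
\delta\le C_0\,\frac{\phi(R_2)}{N\sqrt{\ln N}},
$$
for which \eqref{law} does not maintain connectivity.
\end{thm}

\begin{proof}
It suffices to work in a plane. Let $m$ be a large integer and $q:=2^m$. The letter $C$ denotes absolute constants, which may change from line to line. We first construct a linearized system of ropes in which one rope carries tension of order $q\sqrt m$, while the total mass is $O(q)$. We then realize this system by agents.

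\smallskip
\noindent\textbf{Step 1: A system of ropes.}
A node $a$ has a reference position $p_a\in\R^2$ and a mass $\mu_a\in\{0,1,q\}$. A rope $\{a,b\}$ has an integer length $|p_a-p_b|$ and an integer compliance $\gamma_{ab}\in[0,|p_a-p_b|-2]$. We write $\mathbf n_{ab}$ for the unit vector from $p_a$ to $p_b$.

A \emph{motion} consists of Lipschitz displacements $\zeta_a(t)$, tensions $f_{ab}(t)\ge0$ and inputs $w_a(t)$ with
\begin{equation}\label{rope}
\mu_a\dot\zeta_a=\sum_bf_{ab}\mathbf n_{ab}+\mu_aw_a .
\end{equation}
The elongation $E_{ab}:=\langle\mathbf n_{ab},\zeta_b-\zeta_a\rangle$ is required to vanish if $\gamma_{ab}=0$. Otherwise we require $f_{ab}=(E_{ab})_+/\gamma_{ab}$. Our system has two parts.

\emph{The cube.} Put $\ell:=2q^2-1$ and $\mathbf e:=(1,0)$. For $a=0,\dots,q-1$, place a node of mass $1$ at $a\ell\mathbf e$. For $l=0,\dots,m-1$, let $\sigma_l(a)=1$ if the $l$-th binary digit of $a$ is $1$, and $\sigma_l(a)=-1$ otherwise. When $\sigma_l(a)=-1$, join $a$ to $a+2^l$ by a rope of \emph{level} $l$, with compliance $2T_l$, where $T_l:=2^{l-1}q^2$. Define
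$$
S(a):=\sum_l\sigma_l(a),\qquad\mathcal A:=\{a:S(a)<0\},\qquad\bar s:=\frac1q\sum_{a\in\mathcal A}|S(a)| .
$$
The averages of $|S|$ and $S^2$ over all $a$ are $2\bar s$ and $m$, and that of $S^4$ is at most $3m^2$. H\"older's inequality and symmetry in $l$ give
\begin{equation}\label{sbar}
\frac{\sqrt m}4\le\bar s\le\frac{\sqrt m}2,\qquad\sum_{a\in\mathcal A}\sigma_l(a)=-\frac{q\bar s}m .
\end{equation}

\emph{The cable.} Define $\alpha\in(0,\pi/2)$ by $\cos\alpha=\ell/(2q^2)$, and put $\mathbf d_\pm:=(\cos\alpha,\pm\sin\alpha)$ and $\mathbf b:=(1,1)/\sqrt2$. The cable is a chain of nodes $Z_0,\dots,Z_{2q+1}$, with $Z_1$ at $-2\mathbf b$. Its ropes have length $q^2$ and the alternating directions $\mathbf d_+,\mathbf d_-,\dots,\mathbf d_+$. The two ends have mass $q$, and the inner nodes have mass $0$. The last rope has compliance $1$, and the others have compliance $0$.

For $1\le j\le2q$, put $\mathbf b_j:=(-1)^{j+1}\mathbf b$. Join $Z_j$, by a \emph{hanger} of compliance $0$, to a node $Y_j$ at $p_{Z_j}+2\mathbf b_j$. If $j=2a+1$ with $a\in\mathcal A$, then $Y_j$ is the cube node $a$, which lies at that point. Otherwise $Y_j$ is a new node of mass $1$. The whole system is connected, and its mass is at most $5q$.

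Let
$$
\vartheta:=\frac{1-\tan\alpha}{1+\tan\alpha},\qquad\kappa:=\frac{2\sqrt2\sin\alpha}{1+\tan\alpha},
$$
so that $\vartheta\to1$ and $q\kappa\to2\sqrt2$ as $m\to\infty$. Set $\mathbf t_j:=\mathbf d_+$ for even $j$ and $\mathbf t_j:=\vartheta\mathbf d_-$ for odd $j$. Then $\mathbf t_{j-1}-\mathbf t_j=\kappa\mathbf b_j$. For a function $H(t)\ge0$ to be chosen, we give the rope $\{Z_j,Z_{j+1}\}$ the tension $H|\mathbf t_j|$ and each hanger the tension $\kappa H$. Then \eqref{rope} holds at the massless nodes. The cable exerts the force $-\kappa H\mathbf b_j$ on $Y_j$, the force $H\mathbf d_+$ on $Z_0$, and the force $-H\mathbf d_+$ on $Z_{2q+1}$.

Given the displacements of the massive nodes, we determine those of $Z_1,\dots,Z_{2q}$ successively from
$$
\langle\mathbf t_{j-1},\zeta_{Z_j}-\zeta_{Z_{j-1}}\rangle=0,\qquad\langle\mathbf b_j,\zeta_{Z_j}-\zeta_{Y_j}\rangle=0 .
$$
These equations say that the ropes of compliance $0$ have no elongation. They imply
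$$
\langle\mathbf t_j,\zeta_{Z_j}\rangle=\langle\mathbf t_{j-1},\zeta_{Z_{j-1}}\rangle-\kappa\langle\mathbf b_j,\zeta_{Y_j}\rangle .
$$
Since $\mathbf t_j$ and $\mathbf b_j$ are uniformly linearly independent, the massless nodes move at most $C$ times as fast as the fastest massive node. Summing over $j$, we find that the elongation of the last rope is
\begin{equation}\label{elong}
E=\langle\mathbf d_+,\zeta_{Z_{2q+1}}-\zeta_{Z_0}\rangle+\kappa\sum_{j=1}^{2q}\langle\mathbf b_j,\zeta_{Y_j}\rangle .
\end{equation}

\noindent\textbf{Step 2: A motion with large tension.}
On $[-2T_{m-1},0]$ we take $H=0$. Put $\beta:=(e^{-1}-e^{-2})^{-1}<5$, and let $y_l\ge0$ solve
$$
\dot y_l=-y_l/T_l+\beta\,1_{[-2T_l,-T_l)}(t),\qquad y_l(-2T_{m-1})=0 .
$$
Then $y_l(0)=T_l$. Set $\zeta_a:=\sum_ly_l\sigma_l(a)\mathbf e$ on the cube. The ropes of level $l$ have tension $y_l/T_l$. The intervals $[-2T_l,-T_l)$ are disjoint, so \eqref{rope} holds with $|w_a|\le\beta$.

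The other massive nodes rest, except for $Z_{2q+1}$, whose velocity and input are $\mathbf d_+$. We choose its initial displacement so that $E(0)=0$. By \eqref{sbar}, \eqref{elong} and $\sum_l\dot y_l\le\beta$,
$$
\dot E=1-\frac{\kappa q\bar s}{\sqrt2\,m}\sum_l\dot y_l\ge1-\frac{C}{\sqrt m}>0 .
$$
So $E\le0$ on this interval, in agreement with $H=0$. At time $0$, every cube rope has tension $1$, and these ropes exert the total force $-S(a)\mathbf e$ on $a$.

On $[0,q]$ we let $H$ solve
$$
\dot H=\frac{\kappa q\bar s}{\sqrt2}-\Big(\frac2q+2q\kappa^2\Big)H,\qquad H(0)=0 .
$$
Each massive node is given the velocity equal to its cable force divided by its mass, plus $-S(a)\mathbf e$ if it is the cube node $a$. By \eqref{elong} we have $\dot E=\dot H$, so $E=H$, as required. The two coefficients in the equation for $H$ are $(2+o(1))\bar s$ and $(18+o(1))/q$. Hence, for large $m$, we have $0\le H\le q\bar s$ and
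\begin{equation}\label{Hlarge}
H(t)\ge\frac{q\bar s}{10}\ge\frac{q\sqrt m}{40},\qquad q/2\le t\le q .
\end{equation}
The cube nodes have speed at most $2m$ on $[0,q]$. The tension of a rope of level $l$ therefore differs from $1$ by at most $4mq/(2T_l)=2^{-l}\cdot4m/q$. These errors sum to at most $8m/q\le1$. So the cube ropes stay stretched, and \eqref{rope} holds with inputs of norm at most $1$.

We have obtained a motion with inputs bounded by $5$ and with nonpositive initial elongations. Its duration, speeds and tensions are at most $q^C$, and so is the total length of the ropes. We shift time so that the motion starts at $0$.

\smallskip
\noindent\textbf{Step 3: Realization by a graph.}
Let $Q$ be a large fixed power of $q$, to be specified below, and put $k:=Q^2$. Subdivide every rope into unit segments, and assign multiplicities to the resulting points as follows.
\begin{itemize}
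\item A node of mass $\mu>0$ has multiplicity $k\mu$.
\item In a rope of compliance $\gamma>0$, some $\gamma+1$ consecutive interior points have multiplicity $1$.
\item Every other point has multiplicity $Q$.
\end{itemize}
Replace each point by that many agents, with the point as their reference position $p_i$. For each unit segment, link every agent at one end to every agent at the other. This defines a connected simple graph.

Call a link \emph{soft} if both its ends have multiplicity $1$. A rope of compliance $\gamma$ contains exactly $\gamma$ soft links, and each of its other segments gives at least $Q$ links. Let $\omega$ be the soft link in the last rope of the cable. At most $q^CQ$ agents do not belong to massive nodes. So for $Q$ large enough,
\begin{equation}\label{Nsize}
k\le N\le6qk .
\end{equation}

Define the matrix $B$ by $(B\xi)_{\{i,j\}}:=\langle p_j-p_i,\xi_j-\xi_i\rangle$. For an agent $i$ of a node $a$, put $\xi_i^*(t):=k\zeta_a(t/k)$. For an interior agent of a rope $\{a,b\}$, separated from $a$ by $j$ soft links, put
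$$
\xi_i^*(t):=k\zeta_a(t/k)+\frac{j}{\gamma_{ab}}\,kE_{ab}(t/k)\,\mathbf n_{ab},
$$
omitting the second term if $\gamma_{ab}=0$. Define link forces $f^*\ge0$ by dividing $kf_{ab}(t/k)$ equally among the links of each segment of the rope $\{a,b\}$. Then $f^*=(B\xi^*)_+$ on the soft links, and $B\xi^*=0$ on the others.

Let $\bar v_i(t):=w_a(t/k)$ for the agents of a massive node $a$, and $\bar v_i:=0$ for all other agents. By \eqref{rope},
$$
\dot\xi^*=-B^Tf^*+\bar v+\rho ,
$$
where $\rho_i=0$ at massive nodes and $\rho_i=\dot\xi^*_i$ elsewhere. The time interval has length at most $q^Ck$. Integrating over it, we get
$$
I_1:=\int\sum_{\lambda\text{ not soft}}(f_\lambda^*)^2\le\frac{q^Ck^3}{Q}=q^CQ^5,\qquad I_2^2:=\Big(\int|\rho|\Big)^2\le q^Ck^2Q=q^CQ^5,
$$
with $C$ independent of $Q$.

Now let $\xi$ solve
\begin{equation}\label{limit}
\dot\xi=-B^T(B\xi)_++\bar v,\qquad\xi(0)=\xi^*(0),
\end{equation}
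and put $X:=|\xi-\xi^*|$. Then
$$
\tfrac12\tfrac d{dt}X^2\le-\langle(B\xi)_+-f^*,B\xi-B\xi^*\rangle+|\rho|X .
$$
On soft links we use $(y_+-y'_+)(y-y')\ge(y_+-y'_+)^2$. On the other links we use $(y_+-f)y\ge-f^2$, which holds for $f\ge0$. We obtain
$$
\tfrac12X(t)^2+\int_0^t\big((B\xi)_{\omega,+}-f_\omega^*\big)^2\le I_1+I_2\max X\le I_1+I_2^2+\tfrac14\max X^2 .
$$
It follows first that $\max X^2\le4(I_1+I_2^2)$, and then that
\begin{equation}\label{error}
\int\big((B\xi)_{\omega,+}-f_\omega^*\big)^2\le2(I_1+I_2^2)\le q^CQ^5<k^3 .
\end{equation}
The last inequality, together with \eqref{Nsize}, fixes our choice of the power $Q$.

Put $F:=kq\sqrt m/80$. By \eqref{Hlarge}, $f^*_\omega\ge2F$ on an interval of length $kq/2$. Since $kqF^2/2>k^3$ for large $m$, \eqref{error} forces $(B\xi)_\omega>F$ at some time. Moreover, \eqref{Nsize} gives $\ln N\le Cm$, and hence
\begin{equation}\label{Flarge}
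F\ge N\sqrt{\ln N}/C .
\end{equation}

\noindent\textbf{Step 4: The nonlinear system.}
Keep the graph fixed. For small $\eta>0$, take
$$
\phi(s)=(s-1)_++\eta^3s,\qquad R=1+\eta F,\qquad x(0)=p+\eta\xi(0),\qquad v=\eta\bar v .
$$
The gain $r(s)=\eta^3+(1-1/s)_+$, with $r(0)=\eta^3$, satisfies (P). The inputs are bounded by $\delta:=5\eta$.

Write $x=p+\eta\xi^\eta$. Uniformly for bounded $\xi^\eta$, each link has length
$$
|x_i-x_j|=1+\eta(B\xi^\eta)_{\{i,j\}}+O(\eta^2).
$$
So the right side of the equation for $\xi^\eta$ converges, uniformly on bounded sets, to the Lipschitz right side of \eqref{limit}. By Gronwall's inequality, $\xi^\eta\to\xi$ uniformly on our time interval as $\eta\to0$. For small $\eta$, the link $\omega$ therefore becomes longer than $R$.

Since $B\xi(0)\le0$, hypothesis (ICH) holds with $\tilde R=1+O(\eta^2)$. Then $P(\tilde R)=O(\eta^3)$, whereas $P(R)=\eta^2F^2/2+O(\eta^3)$. So \eqref{energy} holds for small $\eta$. Finally, $\phi(R_2)/\eta\to F\sqrt{1-1/N}$, which gives $\delta\le10\phi(R_2)/F$ for small $\eta$. The theorem now follows from \eqref{Flarge}.
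\end{proof}

\section{Conclusions}

For the potential-based feedback \eqref{law2} under condition \eqref{energy}, the best input bound valid for all graphs, gains and dimensions has order $\phi(R_2)/(N\sqrt{\ln N})$. For the linear feedback the corresponding order is $R/N$. Both guarantees are compatible with invariance of any open convex domain.

The optimality statements concern the worst case, and a particular graph may tolerate larger inputs. The example of Theorem \ref{thm:lower} uses two dimensions and a gain that depends on $N$. We do not know whether the logarithm is needed on the line, or for a single fixed nonlinear gain.

\section{Appendix}

\noindent\textbf{Proof of Fact I.}
We may assume that $s:=|\Delta x|_\infty>0$. Choose a link with $x_i-x_j=s\mathbf e$ and $|\mathbf e|=1$, and let $S:=\{k:\langle x_k-x_j,\mathbf e\rangle>0\}$. In the sum $\sum_{k\in S}\langle\nabla_{x_k}V,\mathbf e\rangle$, the links inside $S$ cancel. Each link leaving $S$ contributes a nonnegative amount, and $\{i,j\}$ contributes $\phi(s)$. The sum over the complement of $S$ has the opposite value. Hence
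$$
2\phi(s)\le\sum_k|\nabla_{x_k}V|\le\sqrt N\,|\nabla V| .
$$
Next, let $x^\perp$ be obtained from $x$ by subtracting the centroid from each agent. Then
$$
|\nabla V||x^\perp|\ge\langle\nabla V,x^\perp\rangle=\sum_{\{k,l\}\in\E}r(|x_k-x_l|)|x_k-x_l|^2\ge r(0)\lambda_2|x^\perp|^2 .
$$
Since $\sqrt2|x^\perp|\ge s$, we get $|\nabla V|\ge\lambda_2r(0)s/\sqrt2$. \qed

\medskip
\noindent\textbf{Proof of Fact II.}
Put
$$
y(\tau):=x(T-\tau)-x(T),\quad a:=y/\tau,\quad w(\tau):=\nabla V(x(T-\tau)),\quad b(\tau):=v(T-\tau),
$$
so that $y'=w-b$. The function $U(\tau):=V(x(T-\tau))-V(x(T))$ equals $\int_0^\tau\langle w,y'\rangle$, and convexity gives $U\le\langle w,y\rangle$. Since $\Psi=U/\tau-|a|^2/2$ and $\tau a'=y'-a$, we have almost everywhere
\begin{align*}
\tau\Psi'&=\langle w,y'\rangle-U/\tau-\langle a,y'-a\rangle\ge\langle w-a,y'-a\rangle\\
&=|y'-a|^2+\langle b,y'-a\rangle\ge-\nu^2/4 .
\end{align*}
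This proves the monotonicity. Furthermore, $|a|^2\le\frac1\tau\int_0^\tau|y'|^2$, and so
$$
\Psi(\tau)\ge\frac1\tau\int_0^\tau\Big(\langle w,y'\rangle-\frac12|y'|^2\Big)=\frac1{2\tau}\int_0^\tau(|w|^2-|b|^2),
$$
which implies \eqref{psilower}. \qed

\medskip
\noindent\textbf{Proof of Fact III.}
The symmetric matrix $H_t:=e^{-tL}$ is the transition matrix of the random walk that crosses each edge at unit rate; see \cite{AF} for background. Put
$$
u(t):=H_t(e_i-e_j),\qquad f:=\int_0^\infty u=L^\dagger(e_i-e_j),\qquad\varrho:=\varrho_{ij}=f_i-f_j .
$$
The entries of $f$ sum to zero, and they lie in $[f_j,f_i]$ by the maximum principle. Hence $|f|\le\sqrt N\varrho/2$. Interchanging $i$ and $j$ if necessary, we may assume that $-\varrho/2\le f_j\le0$.

Let $\pi_k$ be the law of the hitting time of $j$ from $k$, with $\pi_j$ the point mass at $0$. Let $A$ be the positive definite matrix obtained by deleting row and column $j$ from $L$. For $k\ne j$, the law $\pi_k$ has density $(Ae^{-tA}\one)_k$. Define
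$$
\mu(t):=\sum_k\pi_k([0,t])=1+\one^T(I-e^{-tA})\one,\qquad p(t):=H_t(j,j).
$$
The function $\mu$ is concave and at most $N$, and $p$ decreases from $1$ to $1/N$. The strong Markov property gives
\begin{equation}\label{renewal}
H_t(k,j)=(p*\pi_k)(t),\qquad u_k=q_k+u_j*\pi_k,
\end{equation}
where $q_k(t):=(e^{-tA})_{ki}\ge0$ for $k\ne j$, and $q_j:=0$. Summing the first identity over $k$ gives $1\ge p\mu$. Integrating the second gives $\int_0^\infty q_k=f_k-f_j$, so $\sum_k\int_0^\infty q_k=N|f_j|$.

\smallskip
\noindent\emph{A weighted estimate for $u_j$.}
Put $z(t):=f-H_tf=\int_0^tu$ and $W(t):=\langle f,z(t)\rangle$. The function $W$ increases strictly from $0$ to $|f|^2$. The entries of $H_tf$ lie in $[f_j,f_i]$, so $z_j\ge-\varrho$ at all times. Then \eqref{renewal} gives $z_k(t)\ge-\varrho\,\pi_k([0,t])$. Since $\sum_kz_k=0$,
$$
W=\sum_k(f_i-f_k)(-z_k)\le\varrho^2\mu\le\varrho^2/p .
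$$
Next, $u_j=\langle e_j,LH_tf\rangle$, and $LH_t$ is positive semidefinite. The Cauchy--Schwarz inequality for this matrix gives $u_j^2\le(-p')W'$. Using $\sqrt p\le\varrho/\sqrt W$, we obtain
\begin{equation}\label{weighted}
\begin{aligned}
\int_0^\infty\frac{|u_j|}{\sqrt p}&\le\Big(\int_0^\infty W'\sqrt p\Big)^{1/2}\Big(\int_0^\infty\frac{-p'}{p^{3/2}}\Big)^{1/2}\\
&\le(2\varrho|f|)^{1/2}(2\sqrt N)^{1/2}\le\sqrt{2N}\,\varrho .
\end{aligned}
\end{equation}

\noindent\emph{Translates of the hitting laws.}
Let $\pi_k^s$ be the translate of $\pi_k$ by $s>0$, and let $\|\cdot\|$ denote the total variation norm of a signed measure. We claim that
\begin{equation}\label{shift}
\sum_k\|\pi_k^s-\pi_k\|\le4\sqrt{N/p(s)} .
\end{equation}
The interval $[0,2s]$ contributes at most $\mu(s)+\mu(2s)\le3\mu(s)$. On $(2s,\infty)$ we bound the difference of the densities by the integral of their derivative. That part contributes at most
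$$
s\int_s^\infty|A^2e^{-tA}\one|_1\,dt\le\sqrt N\Big(s\int_s^\infty t^2|A^2e^{-tA}\one|^2dt\Big)^{1/2}.
$$
For an eigenvalue $\lambda$ of $A$ and $y:=s\lambda$,
$$
s\int_s^\infty t^2\lambda^4e^{-2t\lambda}dt=\frac y4e^{-2y}(1+2y+2y^2)\le ye^{-y}\le1-e^{-y}.
$$
By the spectral theorem, the contribution of $(2s,\infty)$ is thus at most $\sqrt{N\mu(s)}$. Now \eqref{shift} follows from $\mu\le N$ and $\mu\le1/p$.

\smallskip
\noindent\emph{Conclusion.}
As measures on $[0,\infty)$,
$$
u_j*\pi_k=f_j\pi_k+\int_0^\infty u_j(s)(\pi_k^s-\pi_k)\,ds .
$$
Combining this identity with \eqref{renewal}, \eqref{weighted} and \eqref{shift} gives
$$
\int_0^\infty|u(t)|_1\,dt\le2N|f_j|+4\sqrt N\int_0^\infty\frac{|u_j|}{\sqrt p}\le(1+4\sqrt2)N\varrho<7N\varrho ,
$$
which is the assertion. \qed

\begin{thebibliography}{99}

\bibitem{AF} D. Aldous and J. A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002.

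\bibitem{Ba} J.-B. Baillon, Caract\`ere born\'e de certains g\'en\'erateurs de semi-groupes lin\'eaires dans les espaces de Banach, \emph{C. R. Acad. Sci. Paris} 290 (1980).

\bibitem{BD15} D. Boskos and D. V. Dimarogonas, Robust connectivity analysis for multi-agent systems, arXiv:1503.07143, 2015.

\bibitem{BD17} D. Boskos and D. V. Dimarogonas, Robustness and invariance of connectivity maintenance control for multiagent systems, \emph{SIAM J. Control Optim.} 55 (2017).

\bibitem{Br} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{DJ} D. V. Dimarogonas and K. H. Johansson, Bounded control of network connectivity in multi-agent systems, \emph{IET Control Theory Appl.} 4 (2010).

\bibitem{GSU} A. Gasparri, L. Sabattini and G. Ulivi, Bounded control law for global connectivity maintenance in cooperative multirobot systems, \emph{IEEE Trans. Robotics} 33 (2017), 700--717.

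\bibitem{GBR} C. Gupta, S. Balakrishnan and A. Ramdas, Path length bounds for gradient descent and flow, arXiv:1908.01089, 2019.

\bibitem{JE} M. Ji and M. Egerstedt, Distributed coordination control of multiagent systems while preserving connectedness, \emph{IEEE Trans. Robotics} 23 (2007).

\bibitem{RLSM} E. Restrepo, A. Lor\'{\i}a, I. Sarras and J. Marzat, Stability and robustness of edge-agreement-based consensus protocols for undirected proximity graphs, \emph{Internat. J. Control}, published online 2020.

\bibitem{SZ} O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, \emph{Proc. ICML}, 2013.

\bibitem{SRR} J. J. Suh, G. Roh and E. K. Ryu, Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems, \emph{Proc. ICML}, 2022.

\bibitem{ZEP} M. M. Zavlanos, M. B. Egerstedt and G. J. Pappas, Graph-theoretic connectivity control of mobile robot networks, \emph{Proc. IEEE} 99 (2011).

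\end{thebibliography}

\end{document}
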